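\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\GES}{\mathrm{GES}}
\newcommand{\CS}{\mathrm{CS}}

\begin{document}

\title{Sharp Bounds for the Contamination Sensitivity of MM-estimators in Linear Models with Structured Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a balanced linear model with elliptical errors, MM-estimators of scale invariant functions of the variance parameters have an influence function that is bounded in both the response and the design. We show that this function can overstate their local robustness when outliers may be leverage points. For linear covariance structures, strictly unimodal errors and smooth losses with a finite rejection point, we determine the exact slope at zero of the maximum bias curve of the MM-functional defined by the absolute minimum. The slope equals the gross error sensitivity if an explicit design constant vanishes, and is strictly larger otherwise. For normal errors and a class of designs that includes multivariate regression, we find the infimum of the slope over all losses, which corresponds to a truncated power. In the same setting we find the asymptotically smallest loss of efficiency under a large bound on the slope, and we show that no choice of local minimum brings the slope down to the gross error sensitivity. Finally, for the absolute minimum with an initial S-estimator and an unrestricted outlier, the maximum of the sensitivity curve converges to an unbounded random variable, whose size is at least of the order of the square root of the number of regression parameters.
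\end{abstract}

\section{Introduction}
\label{sec:intro}

In models for repeated measurements, the quantity of interest is often a scale invariant function of the covariance matrix, such as a correlation or a ratio of variance components. A robust estimator of such a quantity is usually tuned by weighing its efficiency against its gross error sensitivity (GES), the supremum of the influence function. The justification, which goes back to Hampel~\cite{hampel}, is that a small fraction $\epsilon$ of outliers should cause a bias of at most about $\epsilon\cdot\GES$. The actual slope at zero of the maximum bias curve is the contamination sensitivity of He and Simpson~\cite{hesimpson}. It is never smaller than the GES, but it may be larger, because the worst outliers may move as $\epsilon$ tends to zero.

MM-estimators were proposed by Yohai~\cite{yohai} for multiple regression. Versions with an auxiliary scale were developed by Tatsuoka and Tyler~\cite{tt} for location and scatter, and by Kudraszow and Maronna~\cite{km} for multivariate regression. Lopuha\"a~\cite{lop} extends them to balanced linear models with a structured covariance. He shows that at elliptical distributions the influence function of the variance parameters is bounded uniformly in the response and the design matrix, although that of the regression parameter is unbounded in the design. He then compares efficiency with an index $G_2$ for the GES, for perturbations of the response only. The GES of the variance parameters stays the same when the design is perturbed as well, so one may hope that his conclusions carry over to leverage points.

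The available results on maximum bias do not settle this. For the regression parameter, maximum bias curves were obtained by Martin \emph{et al}~\cite{myz} and Berrendero \emph{et al}~\cite{bmt}. Closest to our work are Yohai and Zamar~\cite{yz}, who treat the regression bias of order $\sqrt\epsilon$ and optimize the loss function with respect to its coefficient. For dispersion, Martin and Zamar~\cite{mz} treat univariate scale, and Adrover~\cite{adrover} and Adrover and Ruiz~\cite{ar} treat M-estimators and depth estimators of scatter with known location. Chen and Tyler~\cite{ct} obtain both the influence function and the maximum bias of Tukey's median. We are not aware of any determination of the contamination sensitivity of a covariance MM-functional in the presence of regressors.

We determine this sensitivity, and we find how small it can be made. The mechanism is that a regression bias of order $\sqrt\epsilon$ changes the covariance of the residuals by its square. This change is of order $\epsilon$, but it is absent from the influence function. For Tukey's biweight in normal multivariate regression it multiplies the GES by an explicit factor, which tends to $9/4$ as the efficiency tends to one. In the same model, losses that approach the smallest possible GES have a sensitivity that tends to infinity, and the smallest sensitivity belongs to a loss $\min(|s|,c)^p$ with $p<2$. These statements concern the absolute minimum of the MM-criterion. For arbitrary local minima we prove a smaller lower bound, which still exceeds the GES.

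Sections~\ref{sec:model} and~\ref{sec:def} contain the model and the definitions. The contamination sensitivity is obtained in Section~\ref{sec:cs} and minimized over the loss function in Section~\ref{sec:bounds}. Section~\ref{sec:finite} concerns finite samples, where a further, random, term appears. Section~\ref{sec:app} returns to the tuning constants considered in~\cite{lop}. The proofs are collected in the supplemental material at the end.

\section{Balanced linear models with leverage points}
\label{sec:model}

Let $P$ be the distribution of $(y,X)\in\R^k\times\R^{k\times q}$, where $k\geq2$ and
\[
y=X\beta^*+\Sigma^{1/2}z .
\]
The matrix $\Sigma$ is known to lie in a set $\cV$, and we wish to estimate a real parameter $H(\Sigma)$. The following conditions are in force throughout.
\begin{itemize}
\item[(E)] The vector $z$ is independent of $X$ and has density $f(\|z\|^2)$, where $f$ is strictly decreasing on $[0,\infty)$.
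\item[(V)] $\cV$ is a cone of positive definite matrices in a linear space $\cL$ of symmetric matrices, and $\Sigma$ is an interior point of $\cV$ relative to $\cL$.
\item[(H)] $H(tV)=H(V)$ for all $t>0$, and $H$ is continuously differentiable near $\Sigma$, with a non-zero derivative at $\Sigma$.
\item[(X)] $X$ takes values in an affine subspace $\cX\subset\R^{k\times q}$, $\E\|X\|^4<\infty$, and $\E[X^TX]$ is non-singular.
\end{itemize}
Outliers may be any points of $\R^k\times\cX$. Thus $\cX$ records the features of the design that cannot be corrupted, such as a column of ones. If $\cX$ is a single point, only responses can be corrupted.

Replacing $(y,X,V)$ by $(\Sigma^{-1/2}(y-X\beta^*),\Sigma^{-1/2}X,\Sigma^{-1/2}V\Sigma^{-1/2})$ gives a model of the same type. We therefore take $\beta^*=0$ and $\Sigma=I_k$ from now on. Let $\cL_0$ be the space of matrices in $\cL$ with trace zero. By (H) there is a unique $N\in\cL_0$, $N\neq0$, such that
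\[
H(I_k+T)=H(I_k)+\tr(NT)+o(\|T\|),\qquad T\in\cL .
\]
Let $\lambda_1>0$ be the largest eigenvalue of $N$. The design will enter through the matrices
\[
C=\E[X^TX],\qquad M=\E[X^TNX],
\]
and the linear spaces $\cX_0=\cX-\cX$,
\[
\cK=\{u\in\R^q: Du=0\text{ for all }D\in\cX_0\},\qquad
\cB=\{b\in\R^q: b^TCu=0\text{ for all }u\in\cK\}.
\]
The space $\cB$ consists of the directions in which leverage points can pull the fit.

Some results require that leverage points can pull the fit in the direction to which $H$ is most sensitive.
\begin{itemize}
\item[(A)] There are a unit vector $a$ with $Na=\lambda_1a$ and a matrix $D\in\cX_0$, such that $b_a=C^{-1}D^Ta\neq0$ and $Xb_a$ is a multiple of $a$ for every $X\in\cX$.
\end{itemize}

\begin{example}
In multivariate linear regression $X=x^T\otimes I_k$, where $x$ ranges over an affine space that is not a single point. A linear change of $\beta$ restores this form after standardization. For a non-zero $D=x_0^T\otimes I_k\in\cX_0$ we have $b_a=(\E[xx^T]^{-1}x_0)\otimes a$. Hence (A) holds for every $\cV$ and every $H$.
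\end{example}

\begin{example}
In the random intercept model the covariance is $\sigma_0^2I_k+\sigma_u^2\mathbf{1}\mathbf{1}^T$. For the intraclass correlation $H=\sigma_u^2/(\sigma_0^2+\sigma_u^2)$, the matrix $N$ is a positive multiple of $aa^T-I_k/k$, with $a=\mathbf{1}/\sqrt k$. Condition (A) holds if the covariates are measured at the subject level, so that $X=\mathbf{1}x^T$, and at least one of them can be corrupted.
\end{example}

\section{Definitions}
\label{sec:def}

We use two loss functions $\rho_0$ and $\rho_1$, each of the following type.
\begin{itemize}
\item[(R)] $\rho(s)=\frac12\int_0^{s^2}\omega(w)\,dw$, where $\omega$ has a Lipschitz derivative on $[0,\infty)$, is positive on $(0,c^2)$ and is zero on $[c^2,\infty)$, for some $0<c<\infty$.
\end{itemize}
Tukey's biweight corresponds to $\omega(w)=(1-w/c^2)_+^2$. From now on, $\omega$ and $c$ belong to $\rho_1$. Let $d^2(\beta,V)=(y-X\beta)^TV^{-1}(y-X\beta)$ and $b_0=\E\rho_0(\|z\|)$. Following Lopuha\"a~\cite[Section~3]{lop}, the MM-functional at a distribution $P'$ is constructed in three stages.
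\begin{description}
\item[Stage 1.] Take initial functionals $\beta_0(P')\in\R^q$ and $\Gamma_0(P')\in\cV$, with $|\Gamma_0(P')|=1$.
\item[Stage 2.] Let $\sigma(P')$ solve $\int\rho_0\big(d(\beta_0(P'),\Gamma_0(P'))/\sigma\big)\,dP'=b_0$.
\item[Stage 3.] Let $(\beta_1(P'),\Gamma_1(P'))$ be a local minimum of $\int\rho_1(d(\beta,V)/\sigma(P'))\,dP'$, over $\beta\in\R^q$ and $V\in\cV$ with $|V|=1$, at which this criterion is no larger than at the initial pair.
\end{description}
We call the functional \emph{absolute} if Stage 3 returns an absolute minimum; ties may be broken in any way. The estimand is $H(\Gamma_1(P'))$. The inequality between $\rho_0$ and $\rho_1$ that is imposed in~\cite{lop} to preserve the breakdown point is not needed here. Our lower bounds hold with or without it, and it is satisfied when $\rho_0=\rho_1$.

For a distribution $Q$ on $\R^k\times\cX$, let $P_{\epsilon,Q}=(1-\epsilon)P+\epsilon Q$. We assume throughout that
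\begin{itemize}
\item[(I)] $(\beta_0(P_{\epsilon,Q}),\Gamma_0(P_{\epsilon,Q}))\to(0,I_k)$ as $\epsilon\downarrow0$, uniformly in $Q$.
\end{itemize}
The S-functional with loss $\rho_0$ has this property, see Lemma~\ref{lem:scale}. The maximum bias is
\[
B(\epsilon)=\sup_Q H(\Gamma_1(P_{\epsilon,Q}))-H(I_k).
\]
This is the upward bias. The downward bias is obtained by replacing $H$ by $-H$.

Write $v(s)=s\rho_1'(s)$, $h(s)=\sup\rho_1-\rho_1(s)$ and $W=\|z\|^2$, and define
\begin{equation}
\label{eq:constants}
\begin{split}
\alpha&=\E\Big[\omega(W)+\frac{2W\omega'(W)}{k}\Big],\qquad
g=\E\Big[\frac{W\omega(W)}{k}+\frac{2W^2\omega'(W)}{k(k+2)}\Big],\\
\kappa&=\frac1g\,\E\Big[\omega(W)+\frac{4W\omega'(W)}{k}+\frac{4W^2\omega''(W)}{k(k+2)}\Big].
\end{split}
\end{equation}
In the notation of~\cite{lop}, $\alpha=\alpha_1$ and $g=\gamma_1/k$. Both are positive, see Lemma~\ref{lem:pop}. By Theorem~6 in~\cite{lop}, the influence function of $H(\Gamma_1)$ at a point with residual $e$, and its supremum, are
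\[
\psi(e)=\frac{\omega(\|e\|^2)\,e^TNe}{g},\qquad \GES=\frac{\lambda_1\sup v}{g}.
\]

Let $f_n$ be the $\chi^2_n$ density, so that $wf_n(w)=nf_{n+2}(w)$ and $2f_{n+2}'=f_n-f_{n+2}$. For standard normal $z$, integration by parts gives
\begin{equation}
\label{eq:normal}
\alpha=\int\omega f_{k+2},\qquad g=\int\omega f_{k+4},\qquad\kappa=1 .
\end{equation}
In this case the asymptotic variance relative to that of the normal maximum likelihood estimator, and the GES index used in~\cite[Section~10]{lop} and by Kent and Tyler~\cite{kt}, are
\begin{equation}
\label{eq:indices}
\sigma_1=\frac{1}{g^2}\int\omega^2f_{k+4},\qquad
G_2=\frac{\GES}{(k+2)\lambda_1}=\frac{\sup v}{\int v(\sqrt w)f_{k+2}(w)\,dw}.
\end{equation}
The infimum of $G_2$ is $1$. It is approached as $v$ tends to a constant, which corresponds to the estimator of Tyler~\cite{tyler}.

\section{Local robustness: the contamination sensitivity}
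\label{sec:cs}

\subsection{The absolute minimum}

The effect of the design is summarized by the constant
\[
\mu=\max\{\kappa\,b^TMb:\ b\in\cB,\ b^TCb\leq1\}\geq0 .
\]

\begin{theorem}
\label{th:cs}
Suppose that (E), (V), (H), (X), (R) and (I) hold. For the absolute MM-functional, the limit $\CS=\lim_{\epsilon\downarrow0}B(\epsilon)/\epsilon$ exists, and
\begin{equation}
\label{eq:cs}
\CS=\sup_{s\geq0}\Big\{\frac{\lambda_1v(s)}{g}+\frac{2\mu\,h(s)}{\alpha}\Big\}.
\end{equation}
In particular, $\CS=\GES$ if $\mu=0$, and $\CS>\GES$ if $\mu>0$.
\end{theorem}

The first term in~\eqref{eq:cs} is the direct effect of outliers that end up at distance $s$ from the fit. Accommodating such outliers, instead of rejecting them, lowers the criterion by $\epsilon h(s)$. This pays for a displacement of the regression parameter, whose effect on $H$ is the second term.

If only responses can be corrupted, then $\cB=\{0\}$ and $\mu=0$. Theorem~\ref{th:cs} therefore confirms that $G_2$ is the right index in the situation considered in~\cite{lop}. For normal errors we always have $\mu\leq\lambda_1$. Equality holds under (A), because $b_a\in\cB$ and $b_a^TMb_a=\lambda_1b_a^TCb_a$. For the biweight the supremum has a closed form.

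\begin{corollary}
\label{cor:biweight}
In addition to the conditions of Theorem~\ref{th:cs}, suppose that $z$ is standard normal and that $\rho_1$ is the biweight. Then $r=g\mu/(\alpha\lambda_1)\in[0,1]$ and
\[
\CS=\frac{\GES}{(1-r/3)^2}.
\]
Under (A), $r=g/\alpha$, and $\CS/\GES\to9/4$ as $c\to\infty$.
\end{corollary}

\subsection{Local minima}

Stage 3 leaves the choice of a local minimum open, and one may try to avoid the second term in~\eqref{eq:cs} by staying close to a very good initial functional. The next theorem shows that this cannot succeed completely, even if the initial functional returns the true parameter.

\begin{theorem}
\label{th:local}
Suppose that (E), (V), (H), (X), (R), (I) and (A) hold, and that $\kappa>0$. Then every MM-functional satisfies
\[
\liminf_{\epsilon\downarrow0}\frac{B(\epsilon)}{\epsilon}
\geq\lambda_1\sup_{s\geq0}\Big\{\frac{v(s)}{g}+\frac{\kappa\,\rho_1'(s)^2}{\alpha\sup(-\rho_1'')}\Big\}>\GES .
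\]
\end{theorem}

The proof uses a point mass with a bounded residual and a design matrix of order $\epsilon^{-1/2}$. For the biweight, $\sup(-\rho_1'')=4/5$. Taking $s^2=c^2/3$ shows that for normal errors the bound is at least $(1+5r/9)\GES$.

\section{Lower bounds over all loss functions}
\label{sec:bounds}

In this section $z$ is standard normal and (A) holds. By Theorem~\ref{th:cs}, the absolute MM-functional has $\CS=\lambda_1S(\rho_1)$, where
\begin{equation}
\label{eq:S}
S(\rho_1)=\sup_{w>0}\Big\{\frac{w\,\omega(w)}{g}+\frac1\alpha\int_w^\infty\omega\Big\}.
\end{equation}
The index that takes the place of $G_2$ is therefore $G_2^*=S(\rho_1)/(k+2)$.

\subsection{The smallest sensitivity}

For $\theta,t>0$, let $I_n(\theta,t)=\int_0^t(w/t)^\theta f_n(w)\,dw$.

\begin{theorem}
\label{th:min}
Let $k\geq2$, and let $S_k$ be the infimum of $S(\rho_1)$ over all losses that satisfy (R).
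\begin{itemize}
\item[(i)] We have
\begin{equation}
\label{eq:Sk}
S_k=\min_{\theta,t>0}\ \max\Big\{\frac{k+2}{I_{k+2}(\theta,t)},\ \frac{k}{\theta I_k(\theta,t)}\Big\}.
\end{equation}
The maximum in~\eqref{eq:Sk} is the value of $S$ at the truncated power $\min(s^2,t)^\theta$, and every minimizer has $\theta<1$.
\item[(ii)] $S_k>k+2$, $S_2\geq2e$, and $S_k=k+(1+o(1))\sqrt{2k\log k}$ as $k\to\infty$.
\item[(iii)] If $k$ is fixed and $G_2\to1$ along a sequence of losses, then $G_2^*\to\infty$.
\item[(iv)] There is a constant $\eta_k>0$, depending only on $k$, such that for normal errors, under the conditions of Theorem~\ref{th:local}, every MM-functional, absolute or not, satisfies
\[
\liminf_{\epsilon\downarrow0}B(\epsilon)/\epsilon\geq\lambda_1(k+2)(1+\eta_k).
\]
\end{itemize}
\end{theorem}

With known location, Tyler's estimator minimizes the maximum bias among M-estimators of scatter~\cite{adrover}. Part (iv) shows that, with leverage points, its index cannot be approached by MM-functionals. Part (iii) shows that minimizing $G_2$ over all losses makes the absolute MM-functional arbitrarily sensitive. In particular, $\CS/\GES$ has no upper bound that is free of the loss.

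\subsection{The price of high efficiency}

Theorem~\ref{th:min} gives one end of the trade-off between sensitivity and efficiency. The other end is as follows.

\begin{theorem}
\label{th:eff}
For fixed $k\geq2$, as $x\to\infty$,
\[
\inf\{\sigma_1-1:\ \rho_1\text{ satisfies (R)},\ S(\rho_1)\leq x\}
=\Big(\frac2e+o(1)\Big)\Pr(\chi^2_{k+4}>x).
\]
\end{theorem}

The bound is attained asymptotically by smoothed versions of $\omega(w)=(1-e^{(w-t)/2})_+$, with $t=x+2+o(1)$. This descent to zero is of the kind found by Yohai and Zamar~\cite{yz} for the regression parameter, and our Lagrange argument follows the same idea.

A bound on the GES alone would suggest a much smaller price. For $\omega(w)=\min(1,t/w)$ with $t=x-1$, we have $\sup v/g=t+o(1)$ and $\int(1-\omega)^2f_{k+4}=O(t^{-2}f_{k+4}(t))$. After smoothing and cutting off far enough, this gives losses with $(k+2)G_2\leq x$ and $\sigma_1-1=O(x^{-2})\Pr(\chi^2_{k+4}>x)$.

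\section{Finite samples: the sensitivity curve}
\label{sec:finite}

Consider a sample of size $n$ from $P$, and the absolute MM-estimator with the S-estimator for $\rho_0$ in Stage 1. Let $B_{n,m}$ be the largest increase in the estimate of $H$ that can be produced by adding $m$ points of $\R^k\times\cX$ to the sample. Thus $nB_{n,1}$ is the supremum of the sensitivity curve. Convergence of such suprema is understood in outer probability.

For $\zeta\in\R^q$, define
\begin{equation}
\label{eq:Lambda}
\Lambda(\zeta)=\max\Big\{\psi(e)+\kappa\,b^TMb+\zeta^Tb:\ \|e\|\leq c,\ b\in\cB,\ \frac\alpha2b^TCb\leq h(\|e\|)\Big\}.
\end{equation}
Then $\Lambda(0)$ is the right hand side of~\eqref{eq:cs}, and $\Lambda(\zeta)\geq\Lambda(0)$ by the symmetry $b\mapsto-b$. Let $Z$ be a centered normal vector with the same covariance as
\begin{equation}
\label{eq:Y}
Y=\frac{2\kappa}{\alpha}\,\omega(\|z\|^2)\,MC^{-1}X^Tz-X^T\nabla\psi(z).
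\end{equation}
For the exact limit with a single outlier we use the following condition.
\begin{itemize}
\item[(F)] $\cX_0$ contains every $k\times q$ matrix that vanishes on $\cK$.
\end{itemize}
It holds if $\cX=\R^{k\times q}$, and more generally if some columns of $X$ are fixed and all other entries can be corrupted freely.

\begin{theorem}
\label{th:finite}
Suppose that (E), (V), (H), (X) and (R) hold, and let $n\to\infty$.
\begin{itemize}
\item[(i)] If $m\to\infty$ and $m/n\to0$, then $(n/m)B_{n,m}\to\CS$ in probability.
\item[(ii)] If (F) holds, then $nB_{n,1}\to\Lambda(Z)$ in distribution. The limit is stochastically at least $K_1(\chi^2_{\dim\cB})^{1/2}-K_2$, where $K_1>0$ and $K_2$ do not depend on $q$ or on the design.
\item[(iii)] If $\cX$ is not a single point, then $\liminf_n\Pr(nB_{n,1}>x)>0$ for every $x$.
\end{itemize}
\end{theorem}

Hence, as soon as the design can be corrupted, no constant multiple of $1/n$ bounds the effect of one outlier with probability tending to one. A random limit for the sensitivity curve is known for the median, where it is caused by a lack of smoothness, see Croux~\cite{croux}. Here the loss may be infinitely differentiable. The randomness arises because the estimating equations for regression and covariance are orthogonal only up to order $n^{-1/2}$, and one leverage point can move the regression estimate by that same order. Worst-case changes of an estimator on a sample have recently been studied for location and scale M-estimators by Ke and Avella Medina~\cite{ke}, and for the Gaussian mean by Iverson \emph{et al}~\cite{iverson}.

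\section{Application}
\label{sec:app}

We evaluate our formulas for normal errors under (A), at four of the biweight cut-offs singled out in~\cite[Section~10]{lop}. The numerical values are illustrations and are not used in the proofs. The column $G_2^*$ comes from Corollary~\ref{cor:biweight}. The last column is the lower bound $(1+5r/9)G_2$, rounded down, which applies to every choice of local minimum.
\[
\begin{array}{cccccc}
k & c & r=g/\alpha & G_2 & G_2^* & \text{any local minimum}\\ \hline
2 & 3.724 & 0.70 & 1.344 & 2.28 & 1.86\\
2 & 4.113 & 0.75 & 1.368 & 2.43 & 1.93\\
5 & 5.675 & 0.86 & 1.270 & 2.49 & 1.87\\
10 & 6.776 & 0.89 & 1.142 & 2.31 & 1.70
\end{array}
\]
At these cut-offs, leverage points raise the slope of the maximum bias of the absolute MM-functional by about 70 to 100 percent.

In dimension $k=2$, the value $1.344$ is the smallest $G_2$ found for the biweight in~\cite{lop}. By Theorem~\ref{th:min}(ii), every loss has $G_2^*\geq e/2>1.359$, so no loss recovers this value. A numerical evaluation of~\eqref{eq:Sk} gives $S_2/4\approx2.04$, at a power $2\theta\approx1.2$. The best loss thus improves on the first row of the table by only about ten percent.

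We have not determined the exact slope for the best choice of local minimum, nor the trade-off between the two ends given by Theorems~\ref{th:min} and~\ref{th:eff}.

\newpage
\section{Supplemental Material}

\subsection{Preliminary results}

Near $I_k$ we parametrize the matrices of determinant one in $\cV$ by $V(T)=(I_k+T)/|I_k+T|^{1/k}$, where $T\in\cL_0$ and $\cL_0$ carries the trace inner product. Write
\[
\xi=(\beta,T),\qquad \ell(\xi,\sigma)=\rho_1\big(d(\beta,V(T))/\sigma\big),\qquad R(\xi,\sigma)=\E\,\ell(\xi,\sigma),
\]
and let $R_n$ be the corresponding sample mean. For $(T,\sigma)$ near $(0,1)$, regard $\ell$ as a function of $(y-X\beta,T,\sigma)$. By (R) it is constant for large residuals and has bounded Lipschitz second derivatives. In particular $\nabla_T\ell$ is bounded, and the derivative in the direction $N$ satisfies
\begin{equation}
\label{eq:score}
\partial_N\ell=-\frac g2\,\psi(y-X\beta)+O(\|T\|+|\sigma-1|),
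\end{equation}
uniformly in $(y,X,\beta)$.

\begin{lemma}
\label{lem:pop}
\begin{itemize}
\item[(i)] Let $\rho$ satisfy (R). The infimum of $\E\rho(d(\beta,V))$, over the pairs with $|V|=1$ outside any neighborhood of $(0,I_k)$, is larger than $\E\rho(\|z\|)$.
\item[(ii)] $\nabla_\xi R(0,\sigma)=0$ for all $\sigma$. The Hessian $\nabla^2_\xi R(0,1)$ is block diagonal with blocks $\alpha C$ and $(g/2)\mathrm{Id}$, and $\alpha,g>0$.
\item[(iii)] As $(\xi,\sigma)\to(0,1)$, we have $\nabla_\beta\nabla_TR=O(\|\beta\|)$ and $\nabla_\beta\partial_NR=-g\kappa M\beta+o(\|\beta\|)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $U$ be the unit ball. For $x\in\R^k$ and $|V|=1$,
\[
\sup\rho-\E\rho(\|V^{-1/2}(z-x)\|)=\int_0^\infty\Pr(z\in x+sV^{1/2}U)\,\rho'(s)\,ds .
\]
The ellipsoid has the volume of $sU$ and $f$ is strictly decreasing, so this continuous function of $(x,V)$ has its unique maximum at $(0,I_k)$. It tends to zero as $\|x\|+\|V\|\to\infty$, because the ellipsoids then lie in slabs of vanishing width or move off to infinity. Hence the maximum is well separated. Now take $x=X\beta$. By (X) and the Paley--Zygmund inequality, there is an $\eta>0$ such that $\Pr(\|X\beta\|\geq\eta\|\beta\|)\geq\eta$ for all $\beta$. This proves (i).

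(ii) The gradient vanishes by (i), applied to $\rho_1(\cdot/\sigma)$. Since $R$ is even in $\beta$, the mixed block is zero. The $\beta$-block is $\E[X^T(\omega(W)I_k+2\omega'(W)zz^T)X]=\alpha C$. Next, write $V(T)=\exp A$, where $\tr A=0$ and $A=T+O(\|T\|^2)$. At $\beta=0$,
\[
d^2=W-z^TAz+\tfrac12z^TA^2z+O(W\|A\|^3).
\]
Given $W$, the expectations of $z^TAz$, $z^TA^2z$ and $(z^TAz)^2$ are $0$, $W\tr(A^2)/k$ and $2W^2\tr(A^2)/(k(k+2))$. Hence the second order term of $R$ is $(g/4)\tr(T^2)$.

In polar coordinates, $\alpha$ and $g$ are positive multiples of
\[
\int(w^j\omega(w))'f(w)\,dw=\int w^j\omega(w)\,(-df(w))>0,
\]
with $j=k/2$ and $j=k/2+1$, respectively.

(iii) The mixed derivative $\nabla_\beta\nabla_TR$ is differentiable in $\beta$, with a derivative that is continuous in $(\xi,\sigma)$. This is clear if the density of $z$ is replaced by a smooth function with compact support. The general case follows by approximation in $L^1$, because the third derivatives of $\ell$ in $(y-X\beta,T,\sigma)$ are essentially bounded and $\E\|X\|^2<\infty$. The mixed derivative vanishes at $\beta=0$ for all $(T,\sigma)$, again because $R$ is even in $\beta$. Finally, almost everywhere,
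\[
g\nabla^2\psi(z)=2\omega N+4\omega'(zz^TN+Nzz^T)+(z^TNz)(2\omega'I_k+4\omega''zz^T),
\]
so that $\E\nabla^2\psi(z)=2\kappa N$. By~\eqref{eq:score}, $\nabla_\beta^2\partial_NR(0,1)=-g\kappa M$, and (iii) follows.
\end{proof}

We treat the functional and the estimator together. In both cases $\sigma'$ denotes the auxiliary scale after contamination.
\begin{itemize}
\item \emph{Population case.} Put $\delta=\epsilon/(1-\epsilon)$, $F=R(\cdot,\sigma')$, $\hat\xi=0$ and $\zeta=0$. Write $B=B(\epsilon)$.
\item \emph{Sample case.} Put $\delta=m/n$, with $m\geq1$, and $F=R_n(\cdot,\sigma')$, and let $Q$ be the empirical measure of the added points. Let $\hat\xi$ and $\sigma_n$ be the MM-estimator and the scale of the clean sample. Put $\zeta=Z_n/\sqrt m$, where $Z_n=n^{-1/2}\sum_{i\leq n}Y_i$, with $Y_i$ as in~\eqref{eq:Y}. Write $B=B_{n,m}$.
\end{itemize}
In both cases we write $\hat\xi=(\hat\beta,\hat T)$, and the contaminated criterion is proportional to
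\begin{equation}
\label{eq:crit}
F(\xi)+\delta\int\ell(\xi,\sigma')\,dQ .
\end{equation}
Order symbols refer to $\delta\to0$ and are uniform in $Q$. In the sample case they hold in probability. Since $Y$ is odd in $z$, it has mean zero, so that $Z_n\to Z$ in distribution and $\zeta=O(1)$.

We use three standard facts on empirical processes, see~\cite[Chapter~19]{vdv}.
\begin{itemize}
\item The sets $\{d(\beta,V)\leq s\}$ form a VC class. Hence the sample means of $\rho_j(d(\beta,V)/\sigma)$ converge uniformly over all $(\beta,V,\sigma)$.
\item The first and second derivatives of these functions are continuous in $(\xi,\sigma)$ near $(0,1)$ and have an integrable envelope. Hence their sample means converge uniformly there.
\item The functions $\nabla_\xi\ell$ and $\nabla_\beta\nabla_T\ell$ are Lipschitz in $(\xi,\sigma)$ near $(0,1)$, with a constant of order $1+\|X\|^2$, which is square integrable. Hence their empirical processes are asymptotically equicontinuous.
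\end{itemize}

\begin{lemma}
\label{lem:scale}
The S-functional satisfies (I). In both cases $\sigma'\to1$, an absolute minimum in Stage 3 exists for small $\delta$ (with probability tending to one in the sample case), and every pair allowed in Stage 3 tends to $(0,I_k)$. In the sample case, $\sigma'-\sigma_n=O(\delta)$.
\end{lemma}

\begin{proof}
For both losses, the contaminated criteria converge to those under $P$, uniformly in $(\beta,V,\sigma)$. The S-scale is the smallest $\sigma$ for which the infimum over $(\beta,V)$ of the $\rho_0$-criterion is at most $b_0$. Under $P$ this infimum is $\E\rho_0(\|z\|/\sigma)$, which is strictly decreasing and equals $b_0$ at $\sigma=1$. Hence the S-scale tends to $1$. By Lemma~\ref{lem:pop}(i), the infimum at that scale is attained, and the minimizers tend to $(0,I_k)$. This proves (I) and its analogue for samples.

For any initial pair that tends to $(0,I_k)$, the same monotonicity gives $\sigma'\to1$. The $\rho_1$-criterion at the initial pair then tends to $\E\rho_1(\|z\|)$, and the statements on Stage 3 follow from Lemma~\ref{lem:pop}(i). All this also applies to the clean sample.

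Finally, let $\sigma_-\leq\sigma_+$ be the numbers $\sigma_n$ and $\sigma'$ in increasing order, and let $\xi_-$ be the S-estimate that belongs to $\sigma_-$. Let $R_n^0$ be the $\rho_0$-criterion of the clean sample. It differs from the contaminated one by at most $\delta\sup\rho_0$. At an S-scale, the corresponding criterion is at least $b_0$ at every parameter value. Therefore
\[
R_n^0(\xi_-,\sigma_-)\leq b_0+\delta\sup\rho_0,\qquad R_n^0(\xi_-,\sigma_+)\geq b_0-\delta\sup\rho_0 .
\]
Between these two points, $\partial_\sigma R_n^0\to-\E[\|z\|\rho_0'(\|z\|)]<0$. Hence $\sigma_+-\sigma_-=O(\delta)$.
\end{proof}

\begin{lemma}
\label{lem:exp}
Let $\xi=(\beta,T)=(\hat\beta+\sqrt\delta\,b,\hat T+\Delta)$ satisfy $\xi-\hat\xi=O(\sqrt\delta)$. Then
\begin{align}
F(\xi)-F(\hat\xi)&=\delta\,\frac\alpha2b^TCb+\frac g4\tr(\Delta^2)+o(\delta),\label{eq:value}\\
\nabla_\beta F(\xi)&=\sqrt\delta\,(\alpha Cb+o(1)).\label{eq:grad}
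\end{align}
If $\xi$ is also a stationary point of~\eqref{eq:crit}, then $\Delta=O(\delta)$ and
\begin{equation}
\label{eq:main}
\frac{H(V(T))-H(V(\hat T))}{\delta}=\int\psi(y-X\beta)\,dQ+\kappa\,b^TMb+\zeta^Tb+o(1).
\end{equation}
Every absolute minimum of~\eqref{eq:crit} satisfies $\xi-\hat\xi=O(\sqrt\delta)$, and moreover
\begin{equation}
\label{eq:budget}
\frac\alpha2b^TCb\leq\int h(\|y-X\beta\|)\,dQ+o(1),\qquad \mathrm{dist}(b,\cB)=o(1).
\end{equation}
\end{lemma}

\begin{proof}
We give the proof for the sample case. In the population case, delete the terms that involve the sample.

By Lemma~\ref{lem:pop}(ii), $\partial_\sigma\nabla_\xi R(0,1)=0$. Since $\nabla_\xi R_n(\hat\xi,\sigma_n)=0$, Lemma~\ref{lem:scale} gives
\[
\nabla F(\hat\xi)=(\sigma'-\sigma_n)\,o(1)=o(\delta).
\]
On shrinking neighborhoods of $0$, the Hessian of $F$ tends to the one in Lemma~\ref{lem:pop}(ii). Taylor's theorem now gives~\eqref{eq:value} and~\eqref{eq:grad}. Furthermore, $\nabla_\xi R(0,\sigma)=0$ and equicontinuity imply that $\nabla_\xi R_n(0,\sigma_n)=\nabla_\xi R_n(0,1)+o(n^{-1/2})$. Expanding the score equation of the clean sample around $0$, we find
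\begin{equation}
\label{eq:betahat}
\hat\beta=(\alpha C)^{-1}\frac1n\sum_{i=1}^n\omega(\|z_i\|^2)X_i^Tz_i+o(n^{-1/2}).
\end{equation}

Now let $\xi$ be stationary, and put $\beta_t=\hat\beta+t\sqrt\delta\,b$. Moving first in $\beta$ and then in $T$, we can write the equation for $T$ as
\begin{equation}
\label{eq:T}
\frac g2\Delta+o(\|\Delta\|)
=-\delta\int\nabla_T\ell\,dQ-\sqrt\delta\int_0^1(b^T\nabla_\beta)\nabla_TF(\beta_t,\hat T)\,dt+o(\delta).
\end{equation}
By equicontinuity, uniformly in $t\in[0,1]$,
\[
\nabla_\beta\nabla_TF(\beta_t,\hat T)=\nabla_\beta\nabla_TR(\beta_t,\hat T,\sigma')+\nabla_\beta\nabla_TR_n(0,1)+o(n^{-1/2}).
\]
Since $n^{-1/2}\leq\sqrt\delta$, we have $\beta_t=O(\sqrt\delta)$, and by Lemma~\ref{lem:pop}(iii) the last display is $O(\sqrt\delta)$. Hence~\eqref{eq:T} yields $\Delta=O(\delta)$. In the direction $N$, Lemma~\ref{lem:pop}(iii), \eqref{eq:score} and~\eqref{eq:betahat} give
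\begin{align*}
\nabla_\beta\partial_NF(\beta_t,\hat T)
&=-g\kappa M\beta_t+\frac{g}{2n}\sum_{i=1}^nX_i^T\nabla\psi(z_i)+o(\sqrt\delta)\\
&=-\frac g2\sqrt\delta\,\big(2t\kappa Mb+\zeta+o(1)\big).
\end{align*}
Take the inner product of~\eqref{eq:T} with $N$, and insert this expression and~\eqref{eq:score}. It follows that $\tr(N\Delta)/\delta$ equals the right hand side of~\eqref{eq:main}. Together with (H), this proves~\eqref{eq:main}.

Finally, let $\xi$ be an absolute minimum. Comparison with $\hat\xi$ gives
\[
F(\xi)-F(\hat\xi)\leq\delta\int\big(\sup\rho_1-\ell(\xi,\sigma')\big)\,dQ .
\]
Since $\xi\to0$ and the limiting Hessian is positive definite, $\xi-\hat\xi=O(\sqrt\delta)$. The first part of~\eqref{eq:budget} now follows from~\eqref{eq:value}. For $u\in\cK$, the vector $Xu$ is the same for all $X\in\cX$, so that $u^T\nabla_\beta\ell$ is bounded on $\R^k\times\cX$. Stationarity gives $u^T\nabla_\beta F(\xi)=O(\delta)$, and~\eqref{eq:grad} yields $u^TCb=o(1)$. This is the second part.
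\end{proof}

The next lemma constructs least favorable contaminations. In general a single leverage point does not suffice, because the fit may be able to pass through it. We prevent this by spreading the leverage over many orders of magnitude.

\begin{lemma}
\label{lem:lf}
Let $e\in\R^k$ and $b\in\cB$ satisfy $\frac\alpha2b^TCb<h(\|e\|)$. For the absolute minimum,
\begin{equation}
\label{eq:lower}
B/\delta\geq\psi(e)+\kappa\,b^TMb+\zeta^Tb-o(1)
\end{equation}
in the population case, and in the sample case with $m\to\infty$. For $m=1$ the same holds, provided that there is a $D\in\cX_0$ with $D^Te=0$ and $Cb\in D^T\R^k$.
\end{lemma}

\begin{proof}
Fix $\bar X\in\cX$ and a distribution $\nu$ of pairs $(e_0,D)\in\R^k\times\cX_0$. In the population case, let $Q$ be the image of $\nu$ under
\begin{equation}
\label{eq:map}
X=\bar X+\delta^{-1/2}D,\qquad y=X\hat\beta+e_0 .
\end{equation}
If $m\to\infty$, use instead the images of empirical measures of $m$ points that converge weakly to $\nu$. If $m=1$, we only use point masses $\nu$.

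The residual at $\hat\beta+\sqrt\delta\,b'$ is $e_0-Db'-\sqrt\delta\,\bar Xb'$. Hence the $Q$-integral of a bounded continuous function of this residual converges, uniformly for bounded $b'$, to the $\nu$-integral of the same function of $e_0-Db'$. Compare the absolute minimum with the points $(\hat\beta+\sqrt\delta\,b',\hat T)$, using~\eqref{eq:value}. This shows that its rescaled regression component is at distance $o(1)$ from the set of minimizers of the continuous and coercive function
\[
J_\nu(b')=\frac\alpha2b'^TCb'-\int h(\|e_0-Db'\|)\,d\nu .
\]
We take for $\nu$ the distribution $\nu_L$ of $(e+D_Lb,D_L)$, for suitable random matrices $D_L$. Let $b_L$ be any minimizer of $J_{\nu_L}$. By~\eqref{eq:main}, letting first $\delta\to0$ and then $L\to\infty$, it suffices to arrange that
\begin{equation}
\label{eq:goal}
b_L\to b\qquad\text{and}\qquad D_L(b-b_L)\to0\ \text{ in probability}.
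\end{equation}
Note that
\begin{equation}
\label{eq:compare}
J_{\nu_L}(b_L)\leq J_{\nu_L}(b)=\frac\alpha2b^TCb-h(\|e\|)<0 .
\end{equation}
In particular $b_L$ is bounded, and we may pass to a subsequence along which $b_L\to b'$.

For the first statement, take $D_L=\exp(LU)\,G$, where $U$ is uniform on $[1,2]$ and $G$ is an independent standard normal element of $\cX_0$. Conditioning on $G$ shows that, for all $u\in\R^q$ and $0<s<t<\infty$,
\[
\Pr(s\leq\|D_Lu\|\leq t)\leq\log(t/s)/L .
\]
Along a further subsequence, $\|D_L(b-b_L)\|$ therefore converges in distribution on $[0,\infty]$ to a variable that equals $0$ with some probability $\pi$, and $\infty$ otherwise. From~\eqref{eq:compare},
\[
\frac\alpha2b'^TCb'-\pi h(\|e\|)\leq\frac\alpha2b^TCb-h(\|e\|)<0,
\]
so that $\pi>0$. If $b-b'\notin\cK$, then $G(b-b')\neq0$ almost surely, which would give $\pi=0$. Hence $b'-b\in\cK$, and because $b\in\cB$,
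\begin{equation}
\label{eq:pyth}
b'^TCb'=b^TCb+(b'-b)^TC(b'-b).
\end{equation}
The last two displays force $b'=b$ and $\pi=1$. This proves~\eqref{eq:goal}.

For the second statement, take $D_L=LD$. Along a subsequence, $L\|D(b-b_L)\|\to t\in[0,\infty]$. Since $D^Te=0$, \eqref{eq:compare} gives
\[
\frac\alpha2b'^TCb'-h\big(\sqrt{\|e\|^2+t^2}\big)\leq\frac\alpha2b^TCb-h(\|e\|)<0 .
\]
Thus $t<\infty$ and $Db'=Db$. Because $Cb\in D^T\R^k$, \eqref{eq:pyth} holds again. As $\|e\|<c$ and $h$ is strictly decreasing on $[0,c]$, we conclude that $b'=b$ and $t=0$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:cs}}

\paragraph*{Proof of Theorem~\ref{th:cs}}
\begin{proof}
We have $\psi(e)\leq\lambda_1v(\|e\|)/g$, with equality on the eigenspace of $\lambda_1$. At an absolute minimum, \eqref{eq:budget} gives
\[
\kappa\,b^TMb\leq\mu\,b^TCb+o(1)\leq\frac{2\mu}{\alpha}\int h(\|y-X\beta\|)\,dQ+o(1).
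\]
Hence~\eqref{eq:main} yields $B/\delta\leq\Lambda(0)+o(1)$. The pairs $(e,b)$ with $\frac\alpha2b^TCb<h(\|e\|)$ are dense in the compact set over which the maximum in~\eqref{eq:Lambda} is taken. Lemma~\ref{lem:lf} therefore gives $B/\delta\geq\Lambda(0)-o(1)$. Since $\delta/\epsilon\to1$, this proves~\eqref{eq:cs}. The function $v$ attains its maximum in $(0,c)$, where $h>0$, which gives the last statement.
\end{proof}

\paragraph*{Proof of Corollary~\ref{cor:biweight}}
\begin{proof}
Since $\omega$ is non-increasing, \eqref{eq:normal} gives $g\leq\alpha$, so that $r\leq1$. With $x=1-s^2/c^2$ we have $v(s)=c^2x^2(1-x)$ and $2h(s)=c^2x^3/3$. Hence
\[
\CS=\frac{\lambda_1c^2}{g}\max_{0\leq x\leq1}\big\{x^2-(1-r/3)x^3\big\}=\frac{4\lambda_1c^2}{27g\,(1-r/3)^2},
\]
the maximum being at $x=2/(3-r)$. The same calculation with $r=0$ gives the GES. Finally, $\alpha$ and $g$ tend to $1$ as $c\to\infty$.
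\end{proof}

\paragraph*{Proof of Theorem~\ref{th:local}}
\begin{proof}
Let $\tau>0$, and rescale the matrix $D$ in (A) so that $b_a^TCb_a=\alpha\tau$. By (A), $Db_a$ is a multiple of $a$. Hence the positive semidefinite matrix $A=DC^{-1}D^T/\alpha$ satisfies $Aa=\tau a$. Use the contamination~\eqref{eq:map} with this $D$ and with $e_0=s_0a$, where $s_0\geq0$ is a bounded random variable.

Let $\xi$ be any local minimum allowed in Stage 3. By Lemma~\ref{lem:scale}, $\xi\to0$, so that $\xi$ is a stationary point of~\eqref{eq:crit}. The gradient of the second term of~\eqref{eq:crit} is $O(\sqrt\delta)$, and therefore $\xi=O(\sqrt\delta)$. By~\eqref{eq:grad}, every limit point $b$ of $\beta/\sqrt\delta$ satisfies
\[
\alpha Cb=D^T\bar e,\qquad \bar e=\E\big[\omega(\|s_0a-Db\|^2)(s_0a-Db)\big].
\]
Here $\bar e=c_1a-c_2Db$ with $c_2\geq0$, and $Db=A\bar e$. Thus $(I_k+c_2A)Db=c_1\tau a$, which implies that $Db=ta$ for some $t\in\R$. It follows that
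\begin{equation}
\label{eq:t}
t=\tau\,\E\rho_1'(s_0-t),\qquad b=\frac{t}{\alpha\tau}\,b_a .
\end{equation}
Since $b_a^TMb_a=\lambda_1\alpha\tau$, expansion~\eqref{eq:main} gives
\begin{equation}
\label{eq:localbound}
\liminf_{\epsilon\downarrow0}\frac{B(\epsilon)}{\epsilon}\geq\lambda_1\min_t\Big\{\frac{\E v(s_0-t)}{g}+\frac{\kappa t^2}{\alpha\tau}\Big\},
\end{equation}
where the minimum is over the compact set of solutions of the first equation in~\eqref{eq:t}.

Now fix $s\geq0$ and $\tau<1/\sup(-\rho_1'')$, and let $s_0=s+\tau\rho_1'(s)$. The map $x\mapsto x+\tau\rho_1'(x)$ is strictly increasing, so the only solution is $t=\tau\rho_1'(s)$. The right hand side of~\eqref{eq:localbound} becomes $\lambda_1\{v(s)/g+\kappa\tau\rho_1'(s)^2/\alpha\}$. Letting $\tau\uparrow1/\sup(-\rho_1'')$ proves the first inequality. The second holds because $\rho_1'>0$ at a maximum of $v$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:bounds}}

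Formulas~\eqref{eq:normal}, \eqref{eq:indices} and~\eqref{eq:S} also make sense for the non-smooth weight functions used below, and we write $S(\omega)$ for~\eqref{eq:S}. Each of these functions is smooth and positive on an interval $(0,t)$, and zero beyond it. Multiplication by $\exp\{-1/(jw(t-w))\}$ gives weights $\omega_j\uparrow\omega$ that satisfy (R). By monotone convergence, $\alpha$, $g$ and $\sigma_1$ converge, and $\limsup_jS(\omega_j)\leq S(\omega)$.

\paragraph*{Proof of Theorem~\ref{th:min}}
\begin{proof}
(i) Up to a constant factor, the truncated power has weight $\omega(w)=w^{-1}(w/t)^\theta$ on $(0,t)$. For this weight,
\[
g=\frac{I_{k+2}}{k+2},\qquad\alpha=\frac{I_k}{k},\qquad
w\omega(w)+\theta\int_w^\infty\omega=1\quad(0<w<t).
\]
Since $w\omega(w)$ runs through $(0,1)$, we get $S(\omega)=\max\{1/g,1/(\theta\alpha)\}$, which is the maximum in~\eqref{eq:Sk}. By the approximation above, $S_k$ is at most the infimum of these values.

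Conversely, let $\omega$ satisfy (R). We show that some truncated power is at least as good. Multiply $\omega$ by a constant so that $gS(\omega)=1$, and put
\[
\theta=g/\alpha,\qquad \phi(w)=1-\theta\int_w^\infty\omega .
\]
By~\eqref{eq:S}, $w\omega(w)\leq\phi(w)$, that is, $w\phi'\leq\theta\phi$. Hence $\phi(w)/w^\theta$ is non-increasing. As $\phi(w)=1$ for large $w$, we have $0<\phi\leq1$ on $(0,\infty)$. For $x\in[k,k+2]$, define
\[
\phi_x(w)=\min\{1,\phi(x)(w/x)^\theta\},\qquad\omega_x=\phi_x'/\theta .
\]
Then $\omega_x$ is the weight of a truncated power, normalized as above. Moreover, $\phi\geq\phi_x$ on $(0,x]$ and $\phi\leq\phi_x$ on $[x,\infty)$. Let $\alpha_x$ and $g_x$ be the constants~\eqref{eq:normal} of $\omega_x$. Integration by parts gives
\[
\theta(\alpha_x-\alpha)=\int(\phi-\phi_x)f_{k+2}',\qquad\theta(g_x-g)=\int(\phi-\phi_x)f_{k+4}' .
\]
Put $p_x=1-x/(k+2)$ and $q_x=1-k/x$. These numbers are non-negative and not both zero, and
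\[
p_xf_{k+2}'(w)+q_xf_{k+4}'(w)=\frac{f_{k+2}(w)}2\Big\{p_x\Big(\frac kw-1\Big)+q_x\Big(1-\frac w{k+2}\Big)\Big\}.
\]
The expression in braces is decreasing in $w$ and vanishes at $w=x$. Its product with $\phi-\phi_x$ is therefore non-negative, so that
\[
p_x(\alpha_x-\alpha)+q_x(g_x-g)\geq0 .
\]
It follows that the closed sets $\{x:\alpha_x\geq\alpha\}$ and $\{x:g_x\geq g\}$ cover $[k,k+2]$. The first contains $k$ and the second contains $k+2$, so they have a point $x$ in common. For this $x$,
\[
S(\omega_x)\leq\frac1g\sup_w\Big\{w\omega_x(w)+\theta\int_w^\infty\omega_x\Big\}=\frac1g=S(\omega).
\]

To see that the infimum over $(\theta,t)$ is attained, note that $I_n\leq\min\{1,\theta^{-1}\sup_wwf_n(w)\}$. Hence the maximum in~\eqref{eq:Sk} tends to infinity as $\theta\to0$ or $\theta\to\infty$, uniformly in $t$. For $\theta$ in a compact subset of $(0,\infty)$, it also tends to infinity as $t\to0$ or $t\to\infty$.

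Finally, for a truncated power, $(k+2)g/\alpha$ is the mean of a $\chi^2_{k+2\theta}$ variable conditioned to be at most $t$. If $\theta\geq1$, this mean is less than $k+2\theta\leq(k+2)\theta$. The first term in~\eqref{eq:Sk} is then strictly the larger one, and a small decrease of $\theta$ lowers it. Hence every minimizer has $\theta<1$.

(ii) The first inequality follows from $I_{k+2}<1$. Letting $w\downarrow0$ in~\eqref{eq:S} gives $S(\omega)\geq1/\max f_{k+2}$, and $\max f_4=1/(2e)$.

For the expansion we use Cram\'er's theorem on moderate deviations: $\Pr(\chi^2_n>n+x\sqrt{2n})\sim1-\Phi(x)$, uniformly for $0\leq x=O(\sqrt{\log n})$, where $\Phi$ is the standard normal distribution function. The choice $\theta=1$ and $t=k+4+\sqrt{2k\log k}$ gives
\[
S_k\leq\frac{t}{\Pr(\chi^2_{k+4}\leq t)}=k+\sqrt{2k\log k}+O(\sqrt k).
\]
Now let $(\theta,t)$ be a minimizer. Then $1>\theta\geq k/S_k\to1$, and
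\[
\Pr(\chi^2_{k+2}>t)\leq1-I_{k+2}\leq1-\frac{k+2}{S_k}=O\big(\sqrt{(\log k)/k}\big).
\]
Hence $t\geq k+(1-o(1))\sqrt{2k\log k}$. Jensen's inequality gives $I_{k+2}\leq((k+2)/t)^\theta$, so that
\[
S_k\geq(k+2)\Big(\frac t{k+2}\Big)^\theta\geq k+(1-o(1))\sqrt{2k\log k}.
\]

(iii) Normalize the losses so that $\sup v=1$. Then $\alpha\leq1/k$ and $g\leq1/(k+2)$. By~\eqref{eq:indices}, $G_2\to1$ implies that $v\to1$ in $L^1$ on every compact subset of $(0,\infty)$. Therefore
\[
S(\omega)\geq\frac1\alpha\int\omega\geq2k\int_0^\infty\frac{v(s)}s\,ds\to\infty .
\]

(iv) Let $S'(\rho_1)$ be the minimum in~\eqref{eq:localbound}, for $\tau=1$ and $s_0$ uniform on $[3,4]$. By Theorem~\ref{th:local} and~\eqref{eq:localbound}, the lower limit is at least $\lambda_1\max\{(k+2)G_2,S'(\rho_1)\}$, and this maximum depends only on $k$ and $\rho_1$. It thus suffices to show that $\liminf S'(\rho_1)>k+2$ along every sequence of losses with $G_2\to1$.

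Normalize as in (iii), and let $t$ solve~\eqref{eq:t}. Then $t\geq0$, because $\rho_1'\geq0$ on $[0,\infty)$. If $t\geq2$, the expression in braces in~\eqref{eq:localbound} is at least $4k>k+2$. Uniformly for $t\in[0,2]$ we have $\E v(s_0-t)\to1$, and a solution in this range satisfies
\[
t=\E\Big[\frac{v(s_0-t)}{s_0-t}\Big]\geq\frac14-o(1).
\]
In that case the expression in braces is at least $k+2+k/16-o(1)$.
\end{proof}

\paragraph*{Proof of Theorem~\ref{th:eff}}
\begin{proof}
Write $p=f_{k+4}$. As $t\to\infty$,
\begin{equation}
\label{eq:tails}
\int_t^\infty p\sim2p(t),\qquad\int_{k+2}^t\frac1p\sim\frac2{p(t)},\qquad p(t+2+o(1))\sim\frac{p(t)}e .
\end{equation}
We must therefore show that the infimum is $(4+o(1))\,p(x+2)$.

For the upper bound, take $\omega(w)=(1-e^{(w-t)/2})_+$. This function is non-increasing, so that $\alpha\geq g$ and $w\omega(w)+\int_w^\infty\omega\leq\int_0^\infty\omega=t-2+o(1)$. Since $g=1-O(tp(t))$, we get $S(\omega)\leq t-2+o(1)$. Furthermore,
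\[
g^2(\sigma_1-1)\leq\int(1-\omega)^2p
=p(t)\int_0^te^{(w-t)/2}\Big(\frac wt\Big)^{k/2+1}dw+\int_t^\infty p=(4+o(1))\,p(t).
\]
Choose $t=x+2+o(1)$ such that $S(\omega)<x$, and approximate $\omega$ by weights that satisfy (R).

For the lower bound, let $S(\omega)\leq x$ and normalize so that $g=1$. Then $\eta=\sigma_1-1=\int(\omega-1)^2p$, and we may assume that $\eta\leq4p(x)$. In particular $x\sqrt\eta\to0$. Under the density $p$, the ratio $f_{k+2}/p=(k+2)/w$ has mean $1$ and variance $2/k$. The Cauchy--Schwarz inequality gives $|\alpha-1|\leq\sqrt{2\eta/k}$. There is also a point $w_0\in[k+2,k+3]$ with $\omega(w_0)=1+O(\sqrt\eta)$. Evaluating~\eqref{eq:S} at $w_0$, we obtain
\begin{equation}
\label{eq:mass}
\int_{w_0}^\infty\omega\leq\alpha\big(x-w_0\omega(w_0)\big)=x-w_0+o(1).
\end{equation}
Put $t=x+2$ and $\tau=p(t)$. Since $\omega\geq0$, and $p\leq\tau$ on $[t,\infty)$,
\[
(\omega-1)^2p+2\tau\omega\geq
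\begin{cases}
2\tau-\tau^2/p&\text{on }[w_0,t],\\
p&\text{on }[t,\infty).
\end{cases}
\]
Integrating, and using~\eqref{eq:tails} and~\eqref{eq:mass}, we find
\[
\eta\geq2\tau(t-w_0)-\tau^2\int_{w_0}^t\frac1p+\int_t^\infty p-2\tau\big(x-w_0+o(1)\big)=(4+o(1))\,\tau .
\]
All error terms are uniform in $\omega$, which proves the theorem.
\end{proof}

\subsection{Proofs for Section~\ref{sec:finite}}

\paragraph*{Proof of Theorem~\ref{th:finite}}
\begin{proof}
(i) Here $\zeta=Z_n/\sqrt m\to0$ in probability, and the proof of Theorem~\ref{th:cs} applies without change.

(ii) Here $\zeta=Z_n$. Let $e$ be the residual of the added point at the contaminated fit. If $\|e\|>c$, replace it by $ce/\|e\|$, which changes neither $\psi(e)$ nor $h(\|e\|)$. By~\eqref{eq:budget} and compactness, $(e,b)$ is at distance $o(1)$ from the set in~\eqref{eq:Lambda}. Hence~\eqref{eq:main} gives $nB_{n,1}\leq\Lambda(Z_n)+o(1)$.

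Conversely, let $e\in\R^k$ and $b\in\cB$ satisfy $\frac\alpha2b^TCb<h(\|e\|)$. Since $k\geq2$, there is a unit vector $e'$ orthogonal to $e$. The matrix $D=e'(Cb)^T$ vanishes on $\cK$, so it belongs to $\cX_0$ by (F). It satisfies $D^Te=0$ and $D^Te'=Cb$, so that~\eqref{eq:lower} holds. Applying this to finite nets of such pairs gives $nB_{n,1}\geq\Lambda(Z_n)-o(1)$. Since $\Lambda$ is continuous, $nB_{n,1}\to\Lambda(Z)$ in distribution.

Next we bound the covariance of $Z$ from below. For $b\in\R^q$, \eqref{eq:Y} gives
\[
b^TY=\omega(W)\,z^Tu-\frac2g\,\omega'(W)(z^TNz)(z^TXb),
\]
where the vector $u$ depends on $X$ and $b$, but not on $z$. Let $U$ be uniform on the unit sphere. Then
\[
x\mapsto\min_{u\in\R^k}\E\big[\big((U^TNU)(U^Tx)-U^Tu\big)^2\big]
\]
is a quadratic form on $\R^k$. If it vanishes at $x$, then the polynomial $\|z\|^2$ divides $(z^TNz)(z^Tx)$. But $\|z\|^2$ is irreducible over the reals, and it does not divide $z^TNz$, because $N$ is non-zero and has trace zero. Hence $x=0$. The form is therefore at least $K_0\|x\|^2$, where $K_0>0$ depends only on $N$. Conditioning on $X$ and $W$, we obtain
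\begin{equation}
\label{eq:var}
\mathrm{Var}(b^TZ)\geq\varsigma^2\,b^TCb,\qquad\varsigma^2=\frac{4K_0}{g^2}\,\E[W^3\omega'(W)^2]>0 .
\end{equation}
Let $\|Z\|_{\cB}=\max\{Z^Tb:b\in\cB,\ b^TCb\leq1\}$. By~\eqref{eq:var}, this is the length of a centered normal vector of dimension $\dim\cB$ whose covariance is at least $\varsigma^2$ times the identity. It is thus stochastically at least $\varsigma(\chi^2_{\dim\cB})^{1/2}$. Take $e=0$ in~\eqref{eq:Lambda}, and use $|b^TMb|\leq\|N\|\,b^TCb$. With $\varrho^2=2\sup\rho_1/\alpha$ we get
\[
\Lambda(Z)\geq\varrho\,\|Z\|_{\cB}-|\kappa|\,\|N\|\,\varrho^2 ,
\]
which completes the proof of (ii).

(iii) Choose a non-zero $D\in\cX_0$, and a vector $b\neq0$ with $Cb\in D^T\R^k$ and $\frac\alpha2b^TCb<\sup\rho_1$. Then $b\in\cB$, and Lemma~\ref{lem:lf} with $e=0$ gives
\[
nB_{n,1}\geq\kappa\,b^TMb+Z_n^Tb-o(1).
\]
The proof of~\eqref{eq:var} did not use (F). Hence $Z_n^Tb$ has a non-degenerate normal limit, and (iii) follows.
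\end{proof}

\end{document}
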